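# Facility Location with Two Services per Client

Claude

*Autonomous unpublished manuscript*

## Abstract

Shmoys, Swamy and Levi gave a 2.391-approximation algorithm for metric facility location with location-independent service installation costs. In their model every client requests one service. We show that no constant ratio is possible, unless P = NP, once a client may request two services that must be provided at the same facility. Even with zero opening costs and unit installation costs, the problem with $n$ clients is NP-hard to approximate within $\Omega(\log\log n)$. This matches the $O(\log\log n)$ ratio known for submodular facility location. For every large fixed number $h$ of services we prove hardness $\Omega(\log\log h)$. We also give a randomized $O((\log\log h)^2)$-approximation algorithm for two services per client and location-independent installation costs.

## 1 Introduction

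In facility location with service installation costs [14], there are facilities $\mathcal F$, clients $\mathcal D$ and services $\mathcal S$. Opening facility $i$ costs $f_i$, and installing service $l$ there costs $f_i^l$. Each client $j$ names one service and pays its distance $c_{ij}$ to an open facility that provides it. Shmoys, Swamy and Levi [14] obtained ratio 6 when one ordering of the facilities sorts the installation costs of all services, and ratio 2.391 when $f_i^l=f^l$. They also showed that unrestricted installation costs make the problem set-cover hard.

We ask whether their other assumption, one service per client, can be relaxed. Let client $j$ request a nonempty set $g(j)\subseteq\mathcal S$, all of which must be installed at the facility serving $j$. The objective is still the total opening, installation and assignment cost. Throughout, $c$ is a metric in which points may coincide, and $f_i^l=f^l$. We call the case $|g(j)|\le2$ the *two-service problem*. We write $n=|\mathcal D|$ and $h=|\mathcal S|$, and $\log$ has base 2.

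**Applications and Related Work.** In the caching application of [14], services are data items. A client with two services is then a query that joins two tables and needs both at one cache.

Svitkina and Tardos [15] obtained a constant ratio for requests that are root-to-leaf paths in a tree of services. They asked whether one exists for *submodular facility location*, where every facility pays the same monotone submodular function of its client set. Abbasi et al. [1] gave a randomized $O(\log\log n)$-approximation. It allows additive opening costs [1, Theorem 1.4], so it applies to our problem.

The closest lower bound is due to Elmachtoub, Natura and Neuwohner [7]. For submodular facility location they prove an $\Omega(\log\log n)$ bound in the value-oracle model and a matching integrality gap. They also report a conversion of the oracle bound into computational hardness. Their costs are matroid rank functions built for the purpose, so their bound does not decide whether service costs admit a constant ratio. For the two-service problem, the best earlier bound we know is the 1.463 inherited from uncapacitated facility location [8].

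**Our Results.** For the two-service problem with zero opening costs and unit installation costs, we prove the following (Theorem 4.1).

- It is NP-hard to approximate within $\Omega(\log\log n)$. By [1], this is tight up to a constant factor.
- For every large fixed $h$, it is NP-hard to approximate within $\Omega(\log\log h)$.
- The natural extension of the linear program of [14] has integrality gap $\Omega(\log\log n)$.

Thus a second service makes the problem as hard, up to a constant factor in the ratio, as arbitrary submodular costs do. The hardness carries over to submodular facility location with graphic matroids (Section 6).

We also give a randomized $O((\log\log h)^2)$-approximation for the two-service problem with arbitrary $f_i$ and $f^l$ (Theorem 5.1). So the dependence on $h$ is determined up to a square, a gap that we leave open.

**Our Techniques.** One service per client is easy because nearby clients can be merged at one facility. With two services, clients are edges of a graph on $\mathcal S$, and a facility pays for the vertices its edges touch. We choose this graph so that merging saves little.

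We reduce from covering a graph $G$ by cliques. The services are indexed by a group whose generators belong to vertices of $G$, and generators of adjacent vertices commute. A clique gives a subgroup, and each of its cosets is a cheap facility. In the right-angled Coxeter group with these relations, the generators that shorten a given element form a clique. Hence each installation can be charged with just one clique, even when its facility serves clients from far away.

We need a small finite group that retains this property on short words. We use the classical reflection representation and its numbers game [3, Chapter 4], and lower the dimension by polynomial interpolation. We then reduce modulo a prime, as Margulis [12] did to obtain large girth. Finite quotients of such groups are used for a geometric purpose in [10]. As in [7], the double logarithm arises because a covering gap $K$ must be protected at a scale exponential in $K$. We prove all the group properties that we use.

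## 2 A Linear Program

The relaxation of [14] extends to request sets as follows.

$$\begin{aligned}
\min\quad&\sum_i f_iy_i+\sum_{i,l}f^ly_i^l+\sum_{i,j}c_{ij}x_{ij}&&\text{(P)}\\
\text{s.t.}\quad&\sum_i x_{ij}=1&&\forall j\\
&x_{ij}\le y_i,\quad x_{ij}\le y_i^l&&\forall i,j,\ l\in g(j)\\
&x,y\ge0.
\end{aligned}$$

Here $y_i$ opens facility $i$, $y_i^l$ installs service $l$ there, and $x_{ij}$ assigns client $j$ to it. Let $LP$ be the optimal value.

## 3 A Hard Clique Cover Problem

Let $K$ be an integer larger than a suitable absolute constant. We need graphs of degree $2^{O(K)}$ for which covering by cliques is hard within a factor $K$, even if a $2^{-O(K)}$ fraction of the vertices may be left out. We use the reduction of Lund and Yannakakis [11], with a deterministic sparsification in the spirit of Trevisan [16].

A *game* is a bipartite multigraph with an alphabet $\Sigma$ and a partial map $\pi_e:\Sigma\to\Sigma$ on each edge $e=(u,v)$. Labels $\sigma$ at $u$ and $\sigma'$ at $v$ satisfy $e$ if $\pi_e(\sigma)=\sigma'$. The *value* is the largest fraction of edges satisfied by a labeling. We use three known results.

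- For some integer $c_0$ and every $\varepsilon>0$, a 3SAT formula of size $N$ reduces to a game with $|\Sigma|\le\exp(\varepsilon^{-c_0})$, in time polynomial in $N$ and $\exp(\varepsilon^{-c_0})$. The value is 1 if the formula is satisfiable and at most $\varepsilon$ otherwise [13].
- The $k$-fold parallel repetition of a game of value at most $\varepsilon$ has value at most $(4\varepsilon)^{k/4}$ [6, Corollary 1.3].
- For each $\lambda\le1/2$ there is $D=\lambda^{-O(1)}$ for which one can efficiently construct a $D$-regular multigraph, on any number of vertices, whose nontrivial normalized eigenvalues have absolute value at most $\lambda$ [2, Chapter 21].

LEMMA 3.1. *In time polynomial in $N$ and $2^K$, a formula reduces to a $d$-regular game with $d,|\Sigma|\le2^{O(K)}$. The value is 1 if the formula is satisfiable and at most $2/K^3$ otherwise.*

*Proof.* Take $\varepsilon=K^{-1/c_0}$ and repeat $16c_0$ times. This gives alphabet size $2^{O(K)}$ and soundness at most $K^{-3}$.

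Replace each vertex by a cloud with one member per incident edge. On each cloud put an expander with $\lambda=1/(2K^3|\Sigma|)$. For each edge $e=(u,v)$, impose $\pi_e$ between each of the $D$ neighbors of $e$ in the cloud of $u$ and each of its $D$ neighbors in the cloud of $v$. The new game is $D^2$-regular, and value 1 is preserved.

Fix a labeling of the new game. Let $p_w$ be the distribution of labels in the cloud of $w$, and $p_{w,e}$ their distribution over the neighbors of $e$ in that cloud. Applying the eigenvalue bound to the indicator of each label gives $\mathrm E_e\|p_{w,e}-p_w\|_2^2\le\lambda^2$. Hence $\mathrm E_e\|p_{w,e}-p_w\|_1\le\lambda\sqrt{|\Sigma|}$. Labeling the old vertices independently from the $p_w$ therefore loses at most $2\lambda\sqrt{|\Sigma|}\le K^{-3}$ in value. ∎

**Building the graph.** Take a $d$-regular game with $m$ vertices, and pad $\Sigma$ with unused labels so that $|\Sigma|\ge32K+3$. Put
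$$p_0=2^{-32K},\quad B=\frac{64|\Sigma|^2d}{p_0^2},\quad M=\frac{64|\Sigma|^4B^2}{p_0},\quad n_0=\frac{4|\Sigma|M}{p_0},\quad \tau=mM.$$
For every vertex $w$, label $\sigma$ and index $z\in[M]$, create an initially empty set $S(w,\sigma,z)$.

A *candidate* for $e=(u,v)$ consists of a string $\xi\in\{0,1\}^\Sigma$ and an index $z_{w,\sigma}\in[M]$ for each $w\in\{u,v\}$ and $\sigma\in\Sigma$. Adding it creates a new element, which joins

- $S(u,\sigma,z_{u,\sigma})$ whenever $\pi_e(\sigma)$ is defined and $\xi(\pi_e(\sigma))=0$, and
- $S(v,\sigma,z_{v,\sigma})$ whenever $\xi(\sigma)=1$.

The candidate is *admissible* if $\xi\ne0$, it joins no set that already has $B$ elements, and it creates no cycle of length 4 or 6 in the element–set incidence graph.

Given a family of sets, call $\sigma$ *heavy* at $w$ if the family includes $S(w,\sigma,z)$ for at least $M/2$ indices $z$. A family of sets at $u$ and $v$ is *bad for $e$* if it has at most $8KM$ members and no pair of heavy labels satisfies $e$. It *survives* while it covers all elements added for $e$.

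We process the edges in turn and add $n_0$ elements for each. Each time we choose, by exhaustive search, an admissible candidate that leaves the fewest bad families surviving. The graph $G=(V,E)$ has the elements as vertices, and two are adjacent if they share a set.

### 3.1 Analysis

LEMMA 3.2. *An admissible candidate always exists, and no bad family survives all $n_0$ steps.*

*Proof.* Draw a uniformly random candidate. There are three ways for it to be inadmissible.

1. We have $\xi=0$ with probability at most $p_0/8$.
2. For each $(w,\sigma)$, at most $dn_0/B$ of its $M$ sets are full. So a full set is selected with probability at most $2|\Sigma|dn_0/(BM)=p_0/8$.
3. A short cycle requires two selected sets within distance 4 in the incidence graph. At most $(2|\Sigma|B)^2$ sets are that close to a given set. So this has probability at most $2|\Sigma|^2(2|\Sigma|B)^2/M=p_0/8$.

Now fix a bad family. It has at most $16K$ heavy labels. With probability at least $2^{-16K}$, the string $\xi$ is 1 on the images of the heavy labels at $u$ and 0 on the heavy labels at $v$. These requirements are compatible because the family is bad.

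If the family includes a fraction $t<1/2$ of the sets of another label, the random index avoids them with probability $1-t\ge4^{-t}$. These fractions sum to at most $8K$. So the family misses the candidate with probability at least $2^{-16K}4^{-8K}=p_0$.

By averaging, some admissible candidate eliminates a $p_0/2$ fraction of the survivors. At the end, their number is at most $2^{2|\Sigma|M}e^{-p_0n_0/2}<1$. ∎

Call $G$ *resistant* if any $K\tau$ or fewer cliques leave at least $\eta|V|$ vertices uncovered, where $\eta=1/(2n_0)$.

LEMMA 3.3. *If the game has value 1, then $V$ can be partitioned into at most $\tau$ cliques. If its value is at most $2/K^3$, then $G$ is resistant.*

*Proof.* Given a satisfying labeling, take all $M$ sets of the label of each vertex. An element added for $(u,v)$ is covered from $v$ if $\xi$ is 1 at the label of $v$, and from $u$ otherwise. Removing overlaps gives a partition.

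For the second part, we first note that every clique lies in one set. A single element does, because $\xi\ne0$. If two elements of a clique share a set $S$, a third element outside $S$ would close a cycle of length 4 or 6.

So consider a family of at most $K\tau$ sets. By regularity, at least $3/4$ of the edges have at most $8KM$ of these sets at their ends. Give each vertex a random heavy label, if it has one. Such an edge, if it has a satisfying heavy pair, is satisfied with probability at least $1/(64K^2)$. Edges of this kind therefore form at most a $128/K\le1/4$ fraction of all edges. Hence the family restricts to a bad family on at least half of the edges. By Lemma 3.2, each of these has an uncovered element. ∎

THEOREM 3.1. *In time $N^{O(1)}2^{2^{O(K)}}$, a formula reduces to $(G,\tau,\eta)$, where $1/\eta$ and the maximum degree of $G$ are $2^{O(K)}$. If the formula is satisfiable, $V$ has a partition into at most $\tau$ cliques. Otherwise $G$ is resistant.*

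*There is also a resistant graph with these bounds and $2^{O(K)}$ vertices that has a fractional clique cover of weight at most $\tau$.*

*Proof.* The degree is at most $2|\Sigma|B$, and each search examines $2^{2^{O(K)}}$ candidates and families. Lemmas 3.1 and 3.3 give the first part.

For the second, use two vertices, the alphabet $\mathbb Z_{K^3}$, and one edge for each shift $\sigma\mapsto\sigma+a$. The value is $K^{-3}$. Every element lies in exactly $|\Sigma|$ sets, so weight $1/|\Sigma|$ on every set is a fractional cover of weight $2M=\tau$. ∎

## 4 The Reduction

Take $(G,\tau,\eta)$ from Theorem 3.1 and an integer $K'\ge K$. Let $\Delta_0$ be the maximum degree of $G$, and put
$$r=\lceil\log(8/\eta^2)\rceil,\quad R=\lceil8K'/\eta^2\rceil,\quad \Delta=r(\Delta_0+1),\quad L=(R+1)\Delta.$$

The *letters* are the pairs in $V\times[r]$. Distinct letters $(v,t)$ and $(v',t')$ are *adjacent* if $v=v'$ or $vv'\in E$, and otherwise they *conflict*. In this graph on letters, degrees and clique sizes are at most $\Delta$. Greedily give each letter $\alpha$ a color $\chi_\alpha\in[q]$, where $q=\Delta^{2R+3}$, so that distinct letters within distance $2R+2$ have different colors.

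**The group.** For each letter define a polynomial of degree at most $2\Delta+2$:
$$P_\alpha(X)=\bigl(4q^{2\Delta}(X-\chi_\alpha)^2-2\bigr)\prod_{\beta\text{ adjacent to }\alpha}\Bigl(\frac{X-\chi_\beta}{\chi_\alpha-\chi_\beta}\Bigr)^2 .$$
In $\mathbb Q^{2\Delta+4}$ let $e=(1,0,\dots,0)$ and $u_\alpha=(0,1,\chi_\alpha,\dots,\chi_\alpha^{2\Delta+2})$. Let $\varphi_\alpha$ be the linear form whose coefficients are 1 followed by the coefficients of $P_\alpha$. Then $\varphi_\alpha(u_\beta)=P_\alpha(\chi_\beta)$, which gives the following.

FACT 4.1. *We have $\varphi_\alpha(e)=1$ and $\varphi_\alpha(u_\alpha)=-2$. If $\alpha,\beta$ are adjacent, then $\varphi_\alpha(u_\beta)=0$. If they conflict and are within distance $2R+1$, then $\varphi_\alpha(u_\beta)\ge2$.*

In the last case, $\chi_\beta$ differs from the colors of $\alpha$ and its neighbors, so the value is at least $(4q^{2\Delta}-2)/q^{2\Delta}$.

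Define $\hat s_\alpha(x)=x+\varphi_\alpha(x)u_\alpha$. This map negates $\varphi_\alpha$ and preserves $\varphi_\beta$ for every adjacent $\beta$. So it is an involution, and the maps of adjacent letters commute.

Each $\hat s_\alpha$ is an integer matrix divided by an integer, with all these integers bounded by $q^{O(\Delta)}$. The entries of a product of at most $L$ of them thus have numerators and denominators bounded by some $Z=q^{O(\Delta L)}$. Choose a prime $p$ with $2Z^2<p\le4Z^2$. Let $\Gamma=\mathrm{GL}_{2\Delta+4}(\mathbb F_p)$, and let $s_\alpha\in\Gamma$ be the reduction of $\hat s_\alpha$ modulo $p$. Two such entries $a/b$ and $a'/b'$ satisfy $|ab'-a'b|<p$, so we obtain:

FACT 4.2. *Two products of at most $L$ matrices $\hat s_\alpha$ that agree modulo $p$ are equal.*

For a clique $S$ of letters write $s_S=\prod_{\alpha\in S}s_\alpha$, and define $\hat s_S$ likewise. For a clique $A$ of $G$, the elements $s_S$ with $S\subseteq A\times[r]$ form a subgroup $\Gamma_A$.

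**Facilities.** There is a facility $(A,O)$ for every nonempty clique $A$ of $G$ and every coset $O=\Gamma_A\gamma$. Join $(A,O)$ to $(A',O')$ if $A\cap A'$ and $O\cap O'$ are both nonempty. The metric is the shortest-path distance in this graph, truncated at $R$. All opening costs are zero.

**Services and clients.** Each $\gamma\in\Gamma$ has two services, $a_\gamma$ and $b_\gamma$. There is a client $(v,\gamma,S)$ for every $v\in V$, $\gamma\in\Gamma$ and $S\subseteq\{v\}\times[r]$. It is located at the facility $(\{v\},\Gamma_{\{v\}}\gamma)$ and requests $a_\gamma$ and $b_{s_S\gamma}$. Thus $n=|V||\Gamma|2^r$. Every installation costs $f=n/(2\tau|\Gamma|)$.

The number of services is
$$h=2|\Gamma|\le2^{(2^KK')^{O(1)}},\tag{4.1}$$
whatever the size of $G$. Since $G$ has at most $|V|2^{\Delta_0}$ nonempty cliques, the construction takes time polynomial in $|V|$ and this bound.

### 4.1 Analysis

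LEMMA 4.1. *If $V$ has a partition into at most $\tau$ cliques, there is a solution whose installation and assignment costs are each at most $n$. A fractional clique cover of weight at most $\tau$ gives such a solution to* (P).

*Proof.* Let $w_A$ be the weight of clique $A$. Open all facilities. At $(A,O)$, install $a_\gamma$ and $b_\gamma$ to extent $w_A$ for every $\gamma\in O$. Each service is installed to total extent at most $\tau$, so the cost is at most $2|\Gamma|\tau f=n$.

Assign $(v,\gamma,S)$ to the facilities $(A,\Gamma_A\gamma)$ with $v\in A$, in proportion to $w_A$. Their cosets contain both $\gamma$ and $s_S\gamma$, and they are within distance 1. For a partition, this solution is integral. ∎

For the converse, we first work over the rationals.

CLAIM 4.1. *Let $U$ be a set of letters at pairwise distance at most $2R+1$. Let $x$ be obtained from $e$ by applying maps $\hat s_\alpha$ with $\alpha\in U$. Then $\varphi_\alpha(x)\neq0$ for all $\alpha\in U$, and $\{\alpha\in U:\varphi_\alpha(x)<0\}$ is a clique.*

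*Proof.* Call a word over $U$ *reduced* if any two occurrences of a letter have a letter between them that conflicts with it. A shortest word producing $x$ is reduced, since otherwise two occurrences could be commuted together and cancelled.

For a reduced word $\alpha_1\alpha_2\cdots$, let $x_0=e$, $z_t=\varphi_{\alpha_t}(x_{t-1})$ and $x_t=x_{t-1}+z_tu_{\alpha_t}$. We show by induction that $z_t>0$, and that $z_t>z_{t'}$ whenever $t'<t$ and $\alpha_{t'}$ conflicts with $\alpha_t$.

If $\alpha_t$ has not occurred before, Fact 4.1 gives $z_t\ge1+2\sum z_{t'}$, summed over the earlier conflicting positions. This suffices.

Otherwise let $t_0$ be its previous occurrence. Then
$$z_t\ge-z_{t_0}+2\sum z_{t'},$$
summed over the conflicting positions between $t_0$ and $t$. The sum is nonempty, and its largest term $z^*$ exceeds $z_{t_0}$ by induction. Hence $z_t>z^*>z_{t_0}$. The conflicting positions before $t_0$ have values below $z_{t_0}$, which completes the induction.

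Now take a reduced word for $x$ and a letter $\alpha\in U$. If appending $\alpha$ leaves the word reduced, then $\varphi_\alpha(x)>0$. If not, then $\alpha$ has a last occurrence $t$ with no conflicting letter after it, and $\varphi_\alpha(x)=-z_t<0$. Two letters of this second kind cannot conflict, because the last occurrence of one follows that of the other. ∎

LEMMA 4.2. *For every facility $i$ and every $\gamma\in\Gamma$ one can choose a clique $Q_i(\gamma)$ of $G$, possibly empty, with the following property. If $S\ne\emptyset$ and client $(v,\gamma,S)$ is at distance less than $R$ from $i$, then $v\in Q_i(\gamma)\cup Q_i(s_S\gamma)$.*

*Proof.* Let $i=(A,O)$ and fix $\gamma_0\in O$. Let $U$ consist of the letters whose vertex is within distance $R$ of $A$ in $G$. Claim 4.1 applies to $U$.

Call $\gamma$ *reachable* if $\gamma\gamma_0^{-1}$ is a product of at most $R\Delta$ elements $s_\alpha$ with $\alpha\in U$. In that case, apply the corresponding rational product to $e$ to obtain a vector $x_\gamma$. By Fact 4.2, it does not depend on the product chosen. Let $Q_i(\gamma)$ be the set of vertices of the letters $\alpha\in U$ with $\varphi_\alpha(x_\gamma)<0$. This is a clique by Claim 4.1. For all other $\gamma$, put $Q_i(\gamma)=\emptyset$.

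Let $(A_0,O_0),\dots,(A_k,O_k)$ be a path from $i$ to the client, with $k<R$. Every vertex of $A_t$ is within distance $t$ of $A$. Choose $\gamma_t\in O_{t-1}\cap O_t$ for $1\le t\le k$. For any $\gamma'\in O_k$,
$$\gamma'\gamma_0^{-1}=(\gamma'\gamma_k^{-1})(\gamma_k\gamma_{k-1}^{-1})\cdots(\gamma_1\gamma_0^{-1}),$$
with factors in $\Gamma_{A_k},\dots,\Gamma_{A_0}$. Each factor uses at most $\Delta$ letters, all in $U$. So both $\gamma$ and $s_S\gamma$ are reachable.

Since $R\Delta+r\le L$, Fact 4.2 gives $x_{s_S\gamma}=\hat s_Sx_\gamma$. For $\alpha\in S$, the nonzero numbers $\varphi_\alpha(x_\gamma)$ and $\varphi_\alpha(x_{s_S\gamma})$ therefore have opposite signs. One is negative, and the vertex of $\alpha$ is $v$. ∎

LEMMA 4.3. *If $G$ is resistant, every solution with installation cost at most $Kn/4$ has assignment cost at least $K'n$.*

*Proof.* The solution makes at most $K\tau|\Gamma|/2$ installations. Let $F_\gamma$ be the set of facilities holding $a_\gamma$ or $b_\gamma$. Then $|F_\gamma|\le K\tau$ for at least half of all $\gamma$.

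Call $(v,\gamma)$ *exposed* if $v\notin\bigcup_{i\in F_\gamma}Q_i(\gamma)$. By resistance, at least an $\eta/2$ fraction of all pairs are exposed.

Choose $v$ and $\gamma$ uniformly, and choose $S_1,S_2\subseteq\{v\}\times[r]$ uniformly and independently. Given $(v,\gamma)$, the pairs $(v,s_{S_1}\gamma)$ and $(v,s_{S_2}\gamma)$ are independent and identically distributed. Unconditionally, each is uniform. By Jensen's inequality, both are exposed with probability at least $\eta^2/4$. With probability at least $\eta^2/4-2^{-r}\ge\eta^2/8$, both are exposed and $S_1\ne S_2$.

The triple $(v,s_{S_1}\gamma,S_1\triangle S_2)$ is a uniformly random client. Its facility lies in both $F_{s_{S_1}\gamma}$ and $F_{s_{S_2}\gamma}$. In the event above, Lemma 4.2 forces this facility to be at distance $R$. The assignment cost is thus at least $R\eta^2n/8\ge K'n$. ∎

THEOREM 4.1. *There is a constant $\kappa>0$ such that the following hold for the two-service problem with zero opening costs and unit installation costs.*

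1. *It is NP-hard to approximate within $\kappa\log\log n$.*
2. *For every sufficiently large fixed $h$, it is NP-hard to approximate within $\kappa\log\log h$ on instances with at most $h$ services.*
3. *There are instances with arbitrarily large $n$ on which* (P) *has integrality gap at least $\kappa\log\log n$.*

*Proof.* Take $K'=K$. By Theorem 3.1 and Lemmas 4.1 and 4.3, the optimum is at most $2n$ if the formula is satisfiable and at least $Kn/4$ otherwise. The gap is $K/8$. Dividing all costs by $f$ makes the installation costs 1.

The reduction takes time $N^{O(1)}2^{2^{O(K)}}$. For part 1, take $K=\lfloor\kappa'\log\log N\rfloor$ with $\kappa'$ small enough that this is polynomial. Then $\log\log n=O(K)$. For part 2, the bound (4.1) permits a constant $K=\Omega(\log\log h)$. For part 3, use the last graph of Theorem 3.1, for which $n\le2^{2^{O(K)}}$. ∎

## 5 An LP-Rounding Algorithm

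In this section request sets may have any size. Let $H\ge16$ bound both the number of services and the number of distinct request sets.

Like Abbasi et al. [1], we sample from the LP solution and use a tree for the clients that the sample misses. They use a tree whose distortion and depth depend on $n$. Following [4], they round on it with a loss logarithmic in the depth. We make both parameters depend only on $H$, and we reduce the rounding loss for service costs.

### 5.1 Rounding on a forest

LEMMA 5.1. *Consider a rooted forest with at most $H$ nodes on any root-to-leaf path. Each client $j$ has a node $v_j$ and a probability measure $\mu_j$ on the subtree of $v_j$. Each service has a measure $\nu_l$ on the nodes, of total mass $|\nu_l|$, with $\nu_l\ge\mu_j$ whenever $l\in g(j)$. In polynomial time one can choose nodes $z_j$ in the subtrees of the $v_j$ so that, for every $l$,*
$$|\{z_j:l\in g(j)\}|=O((\log\log H)^2)\,|\nu_l|.$$

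*Proof.* Let $k=\lceil\log\log H\rceil$ and $\delta=1/(8k+32)$.

*Marks.* For service $l$, repeatedly mark a deepest node whose remaining subtree has $\nu_l$-mass at least $\delta$, and remove that subtree. Then close the marks under lowest common ancestors in the original forest. There are at most $2|\nu_l|/\delta$ marks, and every connected set of mass at least $\delta$ contains one. A *block* is the path from a mark up to its nearest marked proper ancestor.

*Choosing $z_j$.* The choice will depend only on $j$, and each statement about marks holds for every $l\in g(j)$. Let $u$ be the deepest node whose subtree has $\mu_j$-mass above $1/2$.

If this mass is at least $3/4$, take $z_j=u$. This node is marked. Otherwise at most one child subtree would contain marks, and the rest of the subtree of $u$ would be an unmarked connected set of mass at least $1/4$.

In the other case, move the mass of each node to its lowest ancestor on the path from $v_j$ to $u$. Let $P$ be this path without $u$. It has mass at least $1/4$. Every subpath of $P$ of mass at least $\delta$ contains a mark. Indeed, the nodes that sent mass to it form a connected set, which contains a mark. The subtree of $u$ contains another, and their lowest common ancestor lies on the subpath.

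Let $I$ be a subpath of $P$ of mass at least $\delta$ with the fewest nodes, say $w$. If $w=1$, take its node, which is a mark. Otherwise fix $x\in I$ and let $a=\lceil\log w\rceil\ge1$. Fewer than $2^{a+2}\le8(w-1)$ nodes of $P$ are at distance less than $2^{a+1}$ from $x$. By the choice of $I$, their mass is less than $8\delta$.

Give a node of $P$ *scale* $s$ if its distance from $x$ lies in $[2^{s+1},2^{s+2})$. The scales in $[a,2^k)$ carry mass at least $1/4-8\delta=2k\delta$. Split $[a,2^k)$ into at most $k$ intervals $[b,b+2^t)$ with $2^t$ dividing $b$. For one such interval and one side of $x$, the nodes with those scales form a subpath $J$ of mass at least $\delta$. Let $z_j$ be the node of $P$ on that side whose distance from $x$ lies in $[2^b,2^{b+1})$ and whose depth is divisible by $2^b$.

*Counting.* Suppose this $z_j$ is not a mark of $l$. It lies between a mark in $I$ and a mark in $J$. So it is inside a block of length $\ell<2^{b+2^t+2}$, at distance less than $3\cdot2^b$ from one end.

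If $\ell<2^b$, then $z_j$ is the unique node of the block whose depth is divisible by the highest power of 2. Otherwise one of $\lfloor\log\ell\rfloor$, $\lfloor\log\ell\rfloor-1$ and $\lfloor\log\ell\rfloor-2$ lies in $[b,b+2^t)$. Rounding it down to a multiple of $2^t$ gives $b$. The block therefore allows at most $3(k+1)$ values of $b$, and at most six nodes for each.

Thus each block contains $O(k)$ chosen nodes. There are $O(k)|\nu_l|$ marks and blocks. ∎

### 5.2 The algorithm

Scale all costs so that nonzero distances are at least 1. Let $(x,y)$ be optimal for (P), and regard $y^l$ as a measure on the facilities. Write $B(j,\rho)$ for the closed ball in $\mathcal F\cup\mathcal D$. Let $r_j$ be the least radius with $\sum_{i\in B(j,r_j)}x_{ij}\ge1/2$, so that $r_j\le2\sum_ic_{ij}x_{ij}$. Put $\Lambda=\lceil1152(1+\ln(2H^2))^2\rceil$.

Client $j$ is *sparse at level $s\ge1$* if $r_j\le\Lambda^{s-1}$ and $y^l(B(j,3\Lambda^s))\le H$ for some $l\in g(j)$. Let $N_s$ be a maximal set of such clients at pairwise distance more than $2\Lambda^{s-1}$.

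**A1.** Build two independent hierarchies of cells, using the random partitions of [5]. Level-0 cells are the classes of coincident points. At level $s$, draw $\rho$ uniformly from $[\Lambda^s/4,\Lambda^s/2]$ and order $N_s$ randomly. Each level-$(s-1)$ cell goes to the first $k\in N_s$ for which $B(k,\rho)$ meets it. Cells with the same $k$ merge, and unassigned cells are unchanged. Stop after the first level at which $\Lambda^{s-1}$ exceeds the diameter.

**A2.** If $r_j=0$, set $t_j=0$ and give $j$ its level-0 cell in the first hierarchy. Otherwise let $t_j$ be the least $s\geq1$ with $r_j\le\Lambda^{s-1}$ at which either $j$ is not sparse, or some level-$s$ cell of either hierarchy contains $B(j,r_j)$. The last level always qualifies. If $j$ is not sparse at level $t_j$, call it *crowded*. Otherwise give it such a cell.

**A3.** For each request set, scan its crowded clients by increasing $t_j$ and greedily select disjoint balls $B(j,3\Lambda^{t_j})$. Install the request set at one facility in each selected ball.

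**A4.** Treat each hierarchy separately. For each request set, keep one client for each inclusion-minimal cell given to its clients. The distinct kept cells form a forest under inclusion, with at most $H$ nodes on a root-to-leaf path. Map each facility to the smallest kept cell containing it, if any. Let $\mu_j$ be the image of $x_{\cdot j}$ restricted to $B(j,r_j)$ and normalized, and let $\nu_l$ be the image of $2y^l$. Apply Lemma 5.1. Fix one facility in each kept cell, and install $g(j)$ at the facility of $z_j$ for every kept client $j$.

**A5.** Independently for each facility $i$, draw $\theta_i$ uniformly from $[0,1]$. Install every $l$ with $\theta_i\le4y_i^l\ln\Lambda$.

**A6.** Ignoring services, open facilities by the algorithm of [9], whose solution costs at most $3\,LP$. Move all services at each facility to a nearest open facility. Assign each client to the nearest open facility that holds its request set.

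By induction, level-$s$ cells have diameter at most $\Lambda^s+4\Lambda^{s-1}\le2\Lambda^s$.

LEMMA 5.2. *If $r_j>0$, then $\mathrm E[\Lambda^{t_j}]\le2\Lambda^2r_j$.*

*Proof.* Let $j$ be sparse at level $s$. Consider the members $k$ of $N_s\cap B(j,\Lambda^s)$ that are sparse because of a given service $l$. Their balls $B(k,r_k)$ are disjoint and have $y^l$-mass at least $1/2$. All these balls lie within $3\Lambda^s$ of any one such member. So there are at most $2H$ such members, and $|N_s\cap B(j,\Lambda^s)|\le2H^2$.

Fix the lower levels of one hierarchy and put $b=3\Lambda^{s-1}$. The level-$(s-1)$ cells meeting $B(j,r_j)$ lie in $B(j,b)$. Let $k$ be the first member of $N_s$ with $c_{jk}\le\rho+b$, which exists by maximality. If $c_{jk}\le\rho-b$, all these cells go to $k$.

For the $t$-th nearest member of $N_s$ to cause a failure, $\rho$ must fall in an interval of length $2b$, and that member must precede the $t-1$ nearer ones. The failure probability is thus at most $\varepsilon=24(1+\ln(2H^2))/\Lambda$. Both hierarchies fail with conditional probability at most $\varepsilon^2\le1/(2\Lambda)$.

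The first level $s_0$ considered for $j$ has $\Lambda^{s_0}\le\Lambda^2r_j$. Hence $\mathrm E[\Lambda^{t_j}]\le\Lambda^{s_0}\sum_{t\ge0}(\Lambda\varepsilon^2)^t\le2\Lambda^2r_j$. ∎

THEOREM 5.1. *With location-independent installation costs, the algorithm runs in polynomial time and has expected cost $O((\log\log H)^2)\cdot LP$. For the two-service problem with $h\geq4$, its ratio is $O((\log\log h)^2)$.*

*Proof.* Step A3 installs service $l$ at most $|y^l|/H$ times per request set, so at most $|y^l|$ times in all. Step A4 installs it $O((\log\log H)^2)|y^l|$ times. Step A5 installs it $O(\log\log H)|y^l|$ times in expectation.

After A4, client $j$ can be served within distance $9\Lambda^{t_j}$ if it is crowded, and within its own cell otherwise. In particular, the distance is 0 if $r_j=0$. Independently, A5 fails to serve $j$ within distance $r_j$ with probability at most $\exp(-2\ln\Lambda)=\Lambda^{-2}$. By Lemma 5.2, the expected distance is at most $19r_j$.

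Step A6 does not increase the installation cost. It at most doubles each client's distance and adds that client's distance in the solution of [9]. For the two-service problem we may take $H=h^2$. ∎

## 6 Extensions

**Graphic Matroids and Two Hierarchies.** The clients of Section 4 are edges of a bipartite multigraph on the services. The number of vertices touched by an edge set lies between its graphic rank and twice that rank. So submodular facility location is NP-hard to approximate within $\Omega(\log\log n)$ for the rank function of an explicitly given graphic matroid.

The cost at a facility is also its number of $a$-services plus its number of $b$-services. Each term is a hierarchical cost in the sense of [15]. Their constant ratio therefore does not extend to sums of two hierarchies unless P = NP.

**Separate Budgets.** Take $K$ constant and $K'$ a small power of $\log N$. By (4.1), the reduction remains polynomial. Lemmas 4.1 and 4.3 then give an absolute constant $\kappa''>0$ with the following property. Given installation and assignment budgets that some solution meets, it is NP-hard to find a solution within any fixed constant factor of the first budget and within $(\log n)^{\kappa''}$ of the second.

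## References

[1] F. Abbasi, M. Adamczyk, M. Bosch-Calvo, J. Byrka, F. Grandoni, K. Sornat and A. Tinguely. An $O(\log\log n)$-approximation for submodular facility location. In *Proceedings of ICALP*, 2024. arXiv:2211.05474.

[2] S. Arora and B. Barak. *Computational Complexity: A Modern Approach*. Cambridge University Press, 2009.

[3] A. Björner and F. Brenti. *Combinatorics of Coxeter Groups*. Springer, 2005.

[4] T. Bosman and N. Olver. Improved approximation algorithms for inventory problems. In *Proceedings of IPCO*, 2020.

[5] G. Călinescu, H. Karloff and Y. Rabani. Approximation algorithms for the 0-extension problem. In *Proceedings of SODA*, 2001.

[6] I. Dinur and D. Steurer. Analytical approach to parallel repetition. In *Proceedings of STOC*, 2014. arXiv:1305.1979.

[7] A. N. Elmachtoub, B. Natura and M. Neuwohner. Settling the approximability of submodular facility location. arXiv:2610.18828, 2026.

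[8] S. Guha and S. Khuller. Greedy strikes back: improved facility location algorithms. *Journal of Algorithms*, 31, 1999.

[9] K. Jain and V. V. Vazirani. Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation. *Journal of the ACM*, 48, 2001.

[10] T. Januszkiewicz and J. Świątkowski. Hyperbolic Coxeter groups of large dimension. *Commentarii Mathematici Helvetici*, 78, 2003.

[11] C. Lund and M. Yannakakis. On the hardness of approximating minimization problems. *Journal of the ACM*, 41, 1994.

[12] G. A. Margulis. Explicit constructions of graphs without short cycles and low density codes. *Combinatorica*, 2, 1982.

[13] D. Moshkovitz and R. Raz. Two-query PCP with subconstant error. *Journal of the ACM*, 57, 2010.

[14] D. B. Shmoys, C. Swamy and R. Levi. Facility location with service installation costs. In *Proceedings of SODA*, 2004.

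[15] Z. Svitkina and É. Tardos. Facility location with hierarchical facility costs. *ACM Transactions on Algorithms*, 6, 2010.

[16] L. Trevisan. Non-approximability results for optimization problems on bounded degree instances. In *Proceedings of STOC*, 2001.
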